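# Bounding Buffer Overshoot in bittide Frame Rotation via Truncated Pulses

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame rotation centers the elastic buffers of a bittide network with a prearranged sequence of frequency pulses, each of which drives one buffer toward its midpoint. Meanwhile, other buffers may be driven far from theirs. We ask how much of this overshoot can be avoided by a better schedule. We work in the zero-latency fluid model after the frequencies have converged, and measure overshoot as a multiple of a known bound on the initial deviations.

If each pulse runs until its buffer is centered, the answer depends on the global topology. A factor of 2 suffices on a mesh, but on a torus with longest side $L$ every schedule has worst-case factor at least $L/3$. We show that cutting pulses short removes this obstruction. We construct a fixed schedule with factor at most 2 on every connected bidirectional network. It has factor at most $2\rho$ on every strongly connected network in which each link lies on a directed cycle of length at most $\rho$. In the worst case over such networks, linear growth in $\rho$ is necessary, both for pulse schedules and for all time-varying monotone controllers.

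## 1 Introduction

A bittide network gives independently clocked machines a shared logical time. Each link ends in an elastic buffer, which gains a frame on each tick of the sender and loses one on each tick of the receiver. Nodes steer their oscillators using only the occupancies of their own buffers [5].

Proportional control aligns the frequencies, but leaves the buffers away from their midpoints. They may then be centered by *reframing* [6], or by the *frame rotation* method of Lall and Spalink [7]. In frame rotation the nodes take turns, and each changes its frequency until one designated buffer is centered. If the turns follow a directed spanning tree, every buffer ends at its midpoint. The order is computed from the topology alone, so no node needs to report its occupancies.

The theorems in [6, 7] concern the final state. This is enough at boot, when counters can stand in for the buffers [1]. It is not enough for recentering a network that carries data, where an overflow at any moment is fatal. As we shall see, the tree schedule can multiply the largest deviation by the radius of the network, whichever tree and order are chosen.

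In this paper we ask whether *the same pulses can be scheduled, in advance, so that the buffer space required does not grow with the network*. We allow any number of pulses, on any edges. The *peak* of a schedule is the largest deviation it can produce, divided by a given bound on the initial deviations. Within the model of [7], the answer has three parts.

1. If every pulse runs to completion, long cycles that cannot be assembled from short ones force a large peak. The optimal peak is exactly $\lceil L/3\rceil$ on a bidirectional ring of $L$ nodes, and within one of this on a torus with longest side $L$. It is at most 2 on a mesh of any size and dimension.

2. If pulses may be cut short, peak 2 suffices on every connected bidirectional network. The duration of our schedule is within a factor of six of that of any centering schedule. On a strongly connected network where each edge lies on a directed cycle of length at most $\rho$, peak $2\rho$ suffices.

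3. On some such networks a peak of order $\rho$ is unavoidable. This holds for every controller in which nodes with a single incoming link respond monotonically to their buffer, and so it also applies to reframing.

Work on gradient clock synchronization [8, 9] also bounds phase differences between neighbors. It concerns the skew caused by drift and measurement error on undirected networks. Our model has neither, and the overshoot is produced by the centering mechanism itself. We credit related ideas from algebra and topology where they are used.

## 2 Notation and preliminaries

The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and no self loops or parallel edges. We write $d(u,v)$ for the distance in the underlying undirected graph. The network is ***bidirectional*** if the reverse of every edge is also an edge.

The ***return length*** $\rho$ is the least integer such that every edge lies on a directed cycle with at most $\rho$ edges. Thus $2\le\rho\le n$, and $\rho=2$ exactly when $\mathcal G$ is bidirectional.

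For $b\ge0$ let $\operatorname{sat}_b(y)=\max\{-b,\min\{b,y\}\}$. Maxima and minima are nonexpansive in the maximum norm, so

$$
|\operatorname{sat}_b(y)-\operatorname{sat}_{b'}(y')|\le\max\{|y-y'|,\ |b-b'|\}. \tag{1}
$$

## 3 Model

We use the fluid model of [7], with zero latencies and feasible buffer offsets. Node $i$ has normalized phase $\tilde\theta_i$, unknown constant base frequency $\omega_i^{\mathrm u}$, and frequency correction $c_i$. The occupancy of the buffer on edge $j\to i$, measured from its midpoint, is $\tilde\beta_{j\to i}$. The dynamics are

$$
\dot{\tilde\theta}_i=\omega^{\mathrm u}_i+c_i,\qquad \tilde\beta_{j\to i}=\tilde\theta_j-\tilde\theta_i .
$$

**Assumption 1.** At time $t=0$ the proportional controller has converged, so each node knows the correction $q_i$ at which it runs at the common frequency $\bar\omega$. A bound $M>0$ on $\|\tilde\beta(0)\|_\infty$ is known.

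This assumption holds throughout, and we choose units so that $M=1$. Setting $x_i(t)=\tilde\theta_i(t)-\bar\omega t$ gives

$$
\dot x_i=c_i-q_i,\qquad \tilde\beta_{j\to i}=x_j-x_i .
$$

An initial state is ***admissible*** if $\|\tilde\beta(0)\|_\infty\le1$, or equivalently if $|x_u-x_v|\le d(u,v)$ for all $u,v$. In particular, $x=d(u,\cdot)$ is admissible for every $u$.

**Definition 1.** A controller is ***centering*** if $\tilde\beta(t)\to0$ from every admissible state. Its ***peak*** is the supremum of $\|\tilde\beta(t)\|_\infty$ over all admissible states and all $t\ge0$.

**Pulses.** Fix a gain $k_2>0$. In a ***pulse*** of length $a$ on edge $j\to i$, node $i$ applies

$$
c_i=q_i+k_2\operatorname{sign}(\tilde\beta_{j\to i})
$$

for a time $a/k_2$, while every other node $v$ applies $q_v$. This is the feedback law of [7], with $\operatorname{sign}(0)=0$. Its effect is

$$
x_i\leftarrow x_i+\operatorname{sat}_a(x_j-x_i). \tag{2}
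$$

Each occupancy varies monotonically during a pulse, so it is enough to bound occupancies between pulses.

Pulses never enlarge the range of the phases. A pulse of length at least $n$ therefore always has the effect $x_i\leftarrow x_j$. We call such a pulse ***complete***, and say that $i$ copies $j$.

A ***schedule*** is a finite sequence of pulses, applied one at a time, after which $c=q$. Its edges and lengths may depend on the graph, but not on the initial state.

## 4 Overshoot with complete pulses

Complete pulses only move initial phases from node to node. After $k$ of them, node $v$ has phase $x_{f_k(v)}(0)$, and we call $f_k(v)$ its ***label***. The map $f_0$ is the identity, and a pulse on $j\to i$ replaces the label of $i$ by that of $j$.

Such maps form the transformation semigroups studied in [2], where the quantity of interest is the number of steps. Here it is the amount by which edges are stretched.

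**Lemma 1.** *A schedule of $K$ complete pulses is centering if and only if $f_K$ is constant. Its peak is*

$$
\max_{0\le k\le K}\ \max_{j\to i}\ d\bigl(f_k(j),f_k(i)\bigr).
$$

**Proof.** The largest value of $|x_u-x_v|$ over admissible states is $d(u,v)$, attained at $x=d(u,\cdot)$. Apply this to the labels at the ends of each edge. ∎

Consider the schedule of [7], in which each node other than the root $r$ copies its tree parent once, with ancestors going first. Each node $v$ always has label $v$ or $r$. Just before the pulse at $v$, its label is $v$ and that of its parent is $r$. The peak is therefore exactly $\max_v d(r,v)$, for every tree and every order.

Longer schedules can do better, but they face a topological obstruction. Let $\ell(\mathcal G)$ be the least nonnegative integer such that every cycle of the underlying undirected graph is a sum, modulo 2, of cycles with at most $\ell(\mathcal G)$ edges.

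**Theorem 1.** *Every centering schedule of complete pulses has peak at least $\lceil\ell(\mathcal G)/3\rceil$.*

**Proof.** Let $H$ be the peak, which is an integer by Lemma 1. For each unordered pair of nodes fix the edge set $P(a,b)$ of a shortest undirected path, with $P(a,a)$ empty. Given a cycle $Z$, define, modulo 2,

$$
Z_k=\sum_{\{u,v\}\in Z}P\bigl(f_k(u),f_k(v)\bigr).
$$

Then $Z_0=Z$ and $Z_K=0$. A pulse at a node outside $Z$ does not change this sum.

Suppose a pulse changes the label of a node of $Z$ from $a$ to $b$, and its two neighbors on $Z$ have labels $w_1,w_2$. The change in the sum is

$$
\sum_{i=1}^2\bigl(P(w_i,a)+P(a,b)+P(b,w_i)\bigr).
$$

The pairs $\{w_i,a\}$ and $\{a,b\}$ label the ends of edges before the pulse, and $\{b,w_i\}$ does so afterward. By Lemma 1, each of these paths has at most $H$ edges. Each summand thus comes from a closed walk of length at most $3H$, and so is a sum of cycles of length at most $3H$. Adding the changes over all pulses expresses $Z$ as a sum of such cycles. Hence $\ell(\mathcal G)\le3H$. ∎

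This argument is adapted from the standard proof that combable groups are finitely presented [3]. Deforming the identity to a constant map without stretching any edge is the subject of Quilliot's characterization of dismantlable graphs; see [4].

### 4.1 Example: ring

A bidirectional ring with $L\ge3$ nodes has $\ell=L$, and the bound of Theorem 1 is attained. Divide the ring into three nonempty arcs of at most $\lceil L/3\rceil$ nodes each. Going clockwise, let each node other than the first of its arc copy its predecessor.

The labels at the ends of any edge always lie in one arc, extended by the first node of the next. At the end three labels remain, pairwise within distance $\lceil L/3\rceil$, and any tree schedule finishes the centering. The optimal peak with complete pulses is therefore $\lceil L/3\rceil$.

### 4.2 Example: mesh and torus

A bidirectional path on nodes $1,\dots,L$ can be centered with peak 1. For $s=2,\dots,L$, let nodes $s-1,\dots,1$ in turn copy their right-hand neighbors. During stage $s$, nodes $1,\dots,s-1$ have labels $s-1$ or $s$, and the others keep their own labels.

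Now consider a Cartesian product of bidirectional networks, each having a centering schedule of complete pulses with peak at most $H$. Treat the coordinates one at a time. Apply each pulse of a factor's schedule in all parallel copies of that factor before going on to the next pulse.

An edge within a copy is stretched to length at most $H$. Across an edge between copies, the labels are at distance at most $H$ in the current coordinate and at most 1 in the remaining coordinates together. The peak is therefore at most $H+1$.

It follows that every mesh, being a product of paths, can be centered with peak at most 2. Similarly, a torus with longest side $L$ can be centered with peak at most $\lceil L/3\rceil+1$.

On the torus, a cycle with fewer than $L$ edges cannot wind around the longest side, so it uses an even number of the wraparound links in that direction. A straight ring in that direction uses exactly one. Hence $\ell\ge L$, and complete pulses require peak at least $\lceil L/3\rceil$.

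## 5 Formulation of the controller

We now construct a schedule whose peak depends only on the return length. Choose a root $r$, and let $h(v)$ be the length of a shortest directed path from $v$ to $r$. For $v\ne r$, choose a parent $\pi(v)$ such that $v\to\pi(v)$ is an edge and $h(\pi(v))=h(v)-1$. Note that this tree is directed toward the root.

Fix an admissible initial state $\xi$. Pulses commute with adding a constant to all phases, so for the analysis we may take $\xi_r=0$. For $s=0,\dots,R$, where $R=\max_v h(v)$, define

$$
b_s(v)=\max\{h(v)-s,\,0\},\qquad z^s_v=\operatorname{sat}_{b_s(v)}(\xi_v).
$$

Since $|\xi_v|\le h(v)$ we have $z^0=\xi$, and clearly $z^R=0$. The schedule will pass through each of the states $z^s$.

To go from $z^{s-1}$ to $z^s$, each node should move just enough to come within distance 1 of its parent's new phase. A pulse at that node will not do this, since it also moves a node that is already close enough. The next lemma shows that a truncated pulse *at the parent* produces exactly the required value.

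**Lemma 2.** *Suppose $h(v)>s\ge1$ and $u=\pi(v)$. Then*

$$
z^s_v=z^s_u+\operatorname{sat}_1\bigl(z^{s-1}_v-z^s_u\bigr).
$$

**Proof.** Let $b=h(u)-s\ge0$, so that

$$
z^s_u=\operatorname{sat}_b(\xi_u),\qquad z^s_v=\operatorname{sat}_{b+1}(\xi_v),\qquad z^{s-1}_v=\operatorname{sat}_{b+2}(\xi_v).
$$

If $|\xi_v|\le b+1$ then $z^{s-1}_v=z^s_v$. By (1) we have $|z^s_v-z^s_u|\le1$, and the identity follows.

If $\xi_v>b+1$ then $\xi_u>b$, by admissibility. So $z^s_u=b$ and $z^{s-1}_v>b+1$, and both sides equal $b+1$. The case $\xi_v<-b-1$ is symmetric. ∎

The child must then copy this value, against the direction of the tree edge. It is known that an edge on a directed cycle can be reversed in this sense [2]. We give the construction because we need to bound its intermediate states.

**Lemma 3.** *Suppose $v\to u$ lies on a directed cycle $C$ of length $k$. There is a sequence of at most $k(k-1)$ complete pulses on $C$ whose only net effect is $x_v\leftarrow x_u$. While it runs, the phases on $C$ stay in the interval spanned by their starting values.*

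**Proof.** If $k=2$, use a single pulse on $u\to v$. Otherwise, write $C$ as $w_0\to w_1\to\dots\to w_{k-1}\to w_0$, with $w_0=v$ and $w_1=u$.

Let the nodes $w_0,w_{k-1},w_{k-2},\dots,w_1$, in that order, copy their predecessors on $C$. This cyclically shifts the phases of $w_1,\dots,w_{k-1}$ by one place, and leaves $w_0$ with the same phase as $w_1$. After $k-1$ repetitions the phases of $w_1,\dots,w_{k-1}$ are restored, and $w_0$ has the phase of $u$. The last claim holds because each pulse moves one phase on $C$ toward another. ∎

Write $\mathrm{back}(v)$ for this sequence, applied to a shortest directed cycle through the edge $v\to\pi(v)$.

**Definition 2.** The procedure $\mathrm{visit}(u)$ performs the following steps for each child $v$ of $u$ in turn.

1. Apply a pulse of length 1 on $v\to u$.
2. Apply $\mathrm{back}(v)$.
3. Perform $\mathrm{visit}(v)$.
4. Apply $\mathrm{back}(u)$.

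The schedule consists of sweeps $s=1,\dots,R$. Sweep $s$ takes each node $u$ with $h(u)=s$ in turn, applies $\mathrm{back}(u)$, and then performs $\mathrm{visit}(u)$.

This sequence depends only on the graph. By an ***operation*** we mean either a pulse in step 1 or one application of $\mathrm{back}$. For example, on a bidirectional path with four nodes, rooted at the first, the seven operations of sweep 1 act on the state $(0,1,2,3)$ as follows:

$$
\begin{aligned}
(0,1,2,3)&\to(0,0,2,3)\to(0,1,2,3)\to(0,1,1,3)\to(0,1,2,3)\\
&\to(0,1,2,2)\to(0,1,1,2)\to(0,0,1,2).
\end{aligned}
$$

Step 1 overwrites the phase of $u$. No information is lost, because the parent of $u$ is holding a copy at that time.

**Lemma 4.** *Sweep $s$ takes the state $z^{s-1}$ to $z^s$. Between operations, call $u$ a **carrier** if $\mathrm{visit}(u)$ has completed step 1, but not step 4, for some child $v$. Such a node has phase $z^s_v$. Every other node $u$ has phase $z^{s-1}_u$ or $z^s_u$.*

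**Proof.** We prove the following claim by induction from the leaves, for nodes with $h(u)\ge s$. Suppose that $u$ and $\pi(u)$ both have phase $z^s_u$, and each proper descendant $w$ of $u$ has phase $z^{s-1}_w$. Then $\mathrm{visit}(u)$ leaves each node $w$ of the subtree at $u$ with phase $z^s_w$, and no operation in it has a net effect outside that subtree.

Consider a child $v$. By (2) and Lemma 2, step 1 gives $u$ the phase $z^s_v$. Step 2 gives $v$ the same phase, so the induction hypothesis applies to step 3. Step 4 restores $z^s_u$ to $u$ from $\pi(u)$, ready for the next child. This proves the claim, and the phases taken along the way are those stated in the lemma.

Finally, nodes with $h<s$ have phase zero in both $z^{s-1}$ and $z^s$. If $h(u)=s$, then $\mathrm{back}(u)$ leaves both $u$ and $\pi(u)$ with phase $0=z^s_u$. The claim therefore applies to each call made by the sweep. ∎

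**Lemma 5.** *Between operations, any two nodes on a common directed cycle of length at most $\rho$ have phases differing by at most $\rho$.*

**Proof.** Consider sweep $s$. If $v$ is a child of $u$ then $b_s(v)=b_{s-1}(u)$. By Lemma 4, the phase of each node $u$ therefore has the form

$$
\operatorname{sat}_b(\xi_w),\qquad b\in\{b_s(u),\,b_{s-1}(u)\}.
$$

Here $w$ is the child being processed if $u$ is a carrier, and $w=u$ otherwise.

Let $u'$ be another node on such a cycle through $u$, with corresponding values $b',w'$. We have $|h(u)-h(u')|\le\rho-1$, and so $|b-b'|\le\rho$. By (1) and admissibility, it remains to show that $d(w,w')\le\rho$.

If $\rho\ge3$, then $d(w,w')\le\lfloor\rho/2\rfloor+2\le\rho$.

If $\rho=2$, then $u$ and $u'$ are adjacent, so $d(w,w')\le2$ unless both are carriers. Carriers belong to nested calls of $\mathrm{visit}$, and $h$ increases by one with each call. Since $|h(u)-h(u')|\le1$, two adjacent carriers belong to consecutive calls. After exchanging names if necessary, $w=u'$ and $w'$ is a child of $u'$. Hence $d(w,w')=1$. ∎

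Combining these lemmas gives the upper bound.

**Theorem 2.** *On a strongly connected network with return length $\rho$, the schedule of Definition 2 is centering, uses at most $\tfrac32\rho^2n^2$ pulses, and has peak at most $2\rho$. If the network is bidirectional, the peak is at most 2, and every pulse may be given length 1.*

**Proof.** By Lemma 4 the final state is $z^R=0$. Each node $v\ne r$ accounts for three operations in each sweep $s<h(v)$, and for one in sweep $h(v)$. The number of operations is thus

$$
\sum_{v\ne r}\bigl(3h(v)-2\bigr)\le\tfrac32n^2, \tag{3}
$$

and each consists of at most $\rho^2$ pulses.

Every edge lies on a directed cycle of length at most $\rho$, so Lemma 5 gives $\|\tilde\beta\|_\infty\le\rho$ between operations. The same bound holds during any operation consisting of one pulse. When $\rho=2$ this covers all operations.

Now consider an application of $\mathrm{back}$ on a longer cycle $C$. By Lemmas 3 and 5, the phases on $C$ remain in a fixed interval of length at most $\rho$, while all other phases are constant. An edge with both ends on $C$, or with neither, has deviation at most $\rho$. An edge with one end on $C$ has deviation at most $2\rho$.

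Finally, each application of $\mathrm{back}$ replaces $z^{s-1}_v$ by $z^s_v$, or $z^s_v$ by $z^s_{\pi(v)}$, for some $v$. By (1) the change is at most 1. In the bidirectional case, a pulse of length 1 therefore has the same effect as the complete pulse. ∎

For bidirectional networks, the next result limits how much this schedule can be improved.

**Proposition 1.** *The following hold for bidirectional networks.*

1. *If $r$ minimizes $S=\sum_v d(r,v)$, then the unit-pulse schedule of Theorem 2 has total length less than $3S$. Every centering schedule has total length at least $S/2$.*
2. *If the network is triangle-free and every node has at least two neighbors, then every schedule whose first pulse has length at least 1 has peak at least 2.*
3. *There is a network on which every centering schedule has peak at least $43/42$. Thus short pulses cannot always bring the peak arbitrarily close to 1.*

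**Proof.** Let $W_v$ be the total length of the pulses applied by node $v$. Centering the state $d(u,\cdot)$ requires $W_u+W_v\ge d(u,v)$. Summing over all ordered pairs gives $2n\sum_vW_v\ge nS$. Together with (3), this proves the first part.

For the second part, let the first pulse be on $j\to i$, and start from $d(j,\cdot)$. Node $i$ moves to phase 0, while another neighbor of $i$ has phase 2.

For the third part, take the Heawood graph, which has degree 3, girth 6, and 21 undirected links. Stop the schedule at the first instant when some node has accumulated pulse length $1/2$. Such an instant exists by the inequality above. Now let $W_v$ count only the length accumulated so far, and let $w_{uv}$ be the accumulated length on the two edges between $u$ and $v$.

For a link $\{u,v\}$, give $u$ phase 1 and its other neighbors phase 2, and give $v$ phase 0 and its other neighbors phase $-1$. Since the girth is 6, this assignment is 1-Lipschitz, so it extends to an admissible state. No occupancy at $u$ or $v$ reaches zero before the stopping instant. At that instant, therefore,

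$$
x_u-x_v=1+W_u+W_v-2w_{uv}.
$$

The right-hand sides sum over the 21 links to $21+\sum_vW_v\ge43/2$, so one of them is at least $43/42$. ∎

## 6 Limits of monotone control

We now show that the dependence on $\rho$ cannot be removed. The result applies to a much larger class of controllers than pulse schedules.

**Definition 3.** A controller is ***monotone*** if every node $i$ with exactly one incoming edge $j\to i$ applies

$$
c_i(t)=q_i+\phi_i\bigl(t,\tilde\beta_{j\to i}(t)\bigr),
$$

where $\phi_i(t,\cdot)$ is nondecreasing and $\phi_i(t,0)=0$. The functions $\phi_i$ may depend on the graph, but not on the initial state. The other nodes are unrestricted, and may even observe the whole state. Trajectories are taken to be locally absolutely continuous and to satisfy the dynamics almost everywhere.

Every schedule is monotone. So is the reframing controller of [6] after its reset, as are its variants with saturation or with nonnegative time-varying gains. We need a form of the standard comparison principle for monotone systems [10].

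**Lemma 6.** *Let $w_k\to\dots\to w_0$ be a path on which $w_0,\dots,w_{k-1}$ each have one incoming edge. Let $x$ be a trajectory of a monotone controller, and let $y$ be either another trajectory or identically zero. Suppose, for a constant $\delta$, that*

$$
x_{w_i}(0)\le y_{w_i}(0)+\delta\ \text{ for all } i,\qquad x_{w_k}\le y_{w_k}+\delta\ \text{ on }[0,T].
$$

*Then $x_{w_0}\le y_{w_0}+\delta$ on $[0,T]$.*

**Proof.** By induction it is enough to treat one edge $j\to i$. Let $e=x_i-y_i-\delta$. Whenever $e>0$ we have $x_j-x_i<y_j-y_i$, and so, almost everywhere on that set,

$$
\dot e=\phi_i(t,x_j-x_i)-\phi_i(t,y_j-y_i)\le0 .
$$

Since $e(0)\le0$, it cannot become positive. ∎

**The network.** Fix an integer $m\ge1$, and arrange $N=14m$ positions on a circle, indexed modulo $N$. The network $\mathcal G_m$ has two ***strands***

$$
a_0\to a_1\to\dots\to a_{16m-1},\qquad a'_0\to a'_1\to\dots\to a'_{16m-1}.
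$$

Node $a_k$ has position $k$ and node $a'_k$ has position $-k$, so the strands wind in opposite directions. There is also a directed ring $g_0\to g_1\to\dots\to g_{N-1}\to g_0$, where $g_p$ has position $p$. Every strand node has an edge to the ring node at its position. Finally, there are edges $g_0\to a_0$ and $g_0\to a'_0$.

Each strand together with the ring forms a strongly connected subgraph with $30m$ nodes, and these two subgraphs cover all edges. So $\mathcal G_m$ is strongly connected, with $46m$ nodes and return length at most $30m$.

Every strand node has exactly one incoming edge. At every position, each strand has a node with at least $2m$ predecessors on that strand.

**The initial states.** Define the $N$-periodic trapezoid

$$
\psi(p)=\begin{cases}
p & 0\le p\le3m\\
3m & 3m\le p\le7m\\
10m-p & 7m\le p\le10m\\
0 & 10m\le p\le14m .
\end{cases}
$$

We call its $N$ translates ***profiles***. A profile $\chi$ defines an initial state by giving phase $\chi(p)$ to every node at position $p$. This state is admissible, since every edge joins equal or adjacent positions. Profiles have the following properties.

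**(a)** For every profile $\chi$ and position $p$, there is a direction $\sigma\in\{-1,1\}$ such that $\chi(p+\sigma k)\le\chi(p)$ for $0\le k\le2m$. On a slope, go downhill. On a flat part, go toward its farther end.

**(b)** For every $p$ and $\sigma$, there is a profile $\chi'$ such that $\chi'(p+\sigma k)=\chi'(p)+k$ for $-m\le k\le2m$. Translate the point $m$ of $\psi$ to $p$ if $\sigma=1$, and the point $9m$ if $\sigma=-1$.

**(c)** The map $\chi\mapsto3m-\chi$ permutes the profiles, because $3m-\psi(p)=\psi(p+7m)$.

On a slope, one strand sees only lower phases just upstream, which prevents it from rising. The buffers at the ring tie the other strand to it. The proof below uses monotonicity to transfer this restriction from slopes to every part of every profile.

**Lemma 7.** *Every monotone centering controller on $\mathcal G_m$ has peak at least $m/4$.*

**Proof.** Let $H$ be the peak, which we may assume is finite. Two strand nodes at the same position feed the same ring node, so their phases always differ by at most $2H$.

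Fix one trajectory from each profile. In each of them, there are two strand nodes which start $3m$ apart and whose difference tends to zero. Hence there is a first time $T$ at which some strand node, in one of these trajectories, is at distance $m$ from its initial phase. Up to time $T$, every strand node in every one of them stays within $m$ of its initial phase.

Call this node $v$, its position $p$, the trajectory $x$, and the profile $\chi$. Reflecting all phases by $x\mapsto3m-x$ permutes the profiles, by (c). It replaces $\phi_i(t,\beta)$ by $-\phi_i(t,-\beta)$, which again satisfies Definition 3. We may therefore assume that

$$
x_v(T)=\chi(p)+m. \tag{4}
$$

Choose $\sigma$ by (a) and then $\chi'$ by (b), and let $y$ be the trajectory from $\chi'$. Choose strand nodes $u$ and $u'$ at position $p$ so that, for $0\le k\le2m$, the $k$th predecessor of $u$ on its strand has position $p+\sigma k$ and that of $u'$ has position $p-\sigma k$.

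First consider $u'$ in the trajectory $y$. For $k\le m$, its $k$th predecessor starts at $\chi'(p)-k$. In particular, its $m$th predecessor stays at or below $\chi'(p)$ on $[0,T]$. Comparing $y$ with zero in Lemma 6 gives $y_{u'}(T)\le\chi'(p)$, and hence

$$
y_u(T)\le\chi'(p)+2H. \tag{5}
$$

Next compare $x$ and $y$ along the predecessors $w_k$ of $u$, with $\delta=\chi(p)-\chi'(p)$. By (a) and (b),

$$
x_{w_k}(0)\le\chi(p)=y_{w_k}(0)-k+\delta,\qquad0\le k\le2m .
$$

For $w=w_{2m}$ and $t\le T$, it follows that

$$
x_w(t)\le x_w(0)+m\le y_w(0)-m+\delta\le y_w(t)+\delta .
$$

Lemma 6 and (5) now give

$$
x_u(T)\le y_u(T)+\delta\le\chi(p)+2H .
$$

Since $v$ and $u$ have the same position, $x_v(T)\le\chi(p)+4H$. With (4), this gives $m\le4H$. ∎

Together, the two bounds determine the worst-case overshoot up to a constant factor.

**Theorem 3.** *Every strongly connected network with return length at most $\rho$ has a centering schedule with peak at most $2\rho$. Conversely, for all integers $\rho\ge30$ and $n\ge2\rho$, there is a strongly connected network with $n$ nodes and return length at most $\rho$ on which every monotone centering controller has peak at least*

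$$
\tfrac14\lfloor\rho/30\rfloor .
$$

*In particular, this lower bound holds for every centering schedule.*

**Proof.** The upper bound is Theorem 2. For the lower bound, take $\mathcal G_m$ with $m=\lfloor\rho/30\rfloor$. Attach a bidirectional path at $g_0$ to bring the number of nodes to $n$, and give the new nodes position 0. The return length does not increase, and the proof of Lemma 7 is unchanged. ∎

**Scope of the lower bound.** The bound fails without the restrictions in Definition 3, as two simple controllers show.

First, suppose a coordinator sees all phases and chooses complete pulses adaptively. Until the network is centered, some node of largest phase has an in-neighbor of smaller phase, which it can copy. That node and all its neighbors then lie within 1 below the old maximum, so the peak is 1. The process ends because phases only decrease, and do so through finitely many values.

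Second, suppose each node stores the initial occupancy $\tilde\beta_e(0)$ of its incoming edge $e$ in an outward spanning tree. In rounds $s=1,\dots,K$, let the nodes act in tree order, each driving that buffer to the target $(1-s/K)\tilde\beta_e(0)$. After round $s$, all phase differences have been scaled by $1-s/K$. No node moves more than $n/K$ in a round, so the peak is at most $1+2n/K$.

Thus the overshoot in Theorem 3 can be avoided with global measurements or with stored targets, although no rescheduling of pulses toward the midpoint avoids it.

## 7 Conclusions

We have studied the buffer space needed by frame rotation with a schedule fixed in advance, in the zero-latency fluid model. With complete pulses, the network must be contracted to a single label, and on rings and tori this forces a peak proportional to the longest side. With truncated pulses, the worst-case peak is instead of the order of the return length, however large the network. In particular, any connected bidirectional network whose buffers start within $M$ of their midpoints can be centered without any buffer deviating by more than $2M$, using the feedback law of [7] unchanged.

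We have not determined the best universal constant for bidirectional networks when arbitrarily short pulses are allowed. It lies between $43/42$ and 2. It also remains to characterize the optimal peak of an individual directed network, and to account for latency, quantization and residual frequency error.
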